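# On the Chvátal Rank of Knapsack Problems with Prescribed Weights and Littlewood's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kovács and Vizvári bounded the Chvátal rank of certain binary knapsack problems with weights 1 and $p$, independently of the number of items. We investigate how far such bounds extend to other weights. For integer weights with greatest common divisor 1 and integer capacities, the rank is always at most 1 exactly when the weights are among 1, 2, 3. For inequalities having one coefficient per weight, the worst rank is governed by Diophantine approximation. With two weights it has the order of the largest partial quotient of their ratio. With three rationally independent real weights it is finite only if Littlewood's conjecture fails. If the items of the first weight can fill the knapsack and all other items fit together, then unboundedness for every such triple is equivalent to that conjecture.

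## 1 Introduction

The integer hull $K_I$ of a compact convex set $K$ can be approached by rounding. If $v$ is an integer vector, then $vx\le\lfloor\max_{y\in K}vy\rfloor$ is valid for $K_I$. Adding all these cuts, due to Chvátal [3], gives the closure $K'$. The result of $i$ iterations is $K^{(i)}$. The rank of a valid inequality is the least $i$ for which it holds on $K^{(i)}$. The rank of $K$ is the least $i$ with $K^{(i)}=K_I$.

[11] studied knapsack problems with items of weight 1 and one item of weight $p$. Their rank is at most 1 if $p\le3$. For $p\ge4$ it can exceed 1, but it is at most $\lfloor p/2\rfloor$. These bounds depend on the weights alone. We ask which other weights admit such bounds.

Earlier lower bounds mostly concern growth with the dimension. [4] showed that knapsack problems can have arbitrarily high rank, and the largest rank of a polytope in $[0,1]^n$ is $\Theta(n^2)$ by [12] and [7]. The facets for weights 1 and $p$ are described in [6], and those for two arbitrary weights in [14]. Continued fractions are used to compute planar integer hulls in [10], and lattice coverings to bound knapsack integrality gaps in [1]. We know of no earlier connection between the Chvátal rank and Littlewood's conjecture.

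We fix the following notation. Let $a=(a_1,\dots,a_k)$, $k\ge2$, be positive real weights, not necessarily distinct. The $n$ items form blocks $I_1,\dots,I_k$ of sizes $m_1,\dots,m_k\ge0$, and $x(I)=\sum_{i\in I}x_i$. For a capacity $b\ge0$ put

$$P=\Big\{x\in[0,1]^n:\sum_w a_wx(I_w)\le b\Big\},\qquad Q=\{t\in\mathbb R^k:0\le t\le m,\ at\le b\}.$$

An inequality $ft\le h$ is valid for $Q_I$ if and only if the *block inequality*

$$f_1x(I_1)+\dots+f_kx(I_k)\le h \tag{1}$$

is valid for $P_I$. Its rank is always taken in $P$, with all Chvátal cuts allowed. We write $\|\xi\|$ for the distance from $\xi$ to the nearest integer, $\bar\xi=\max\{1,|\xi|\}$, and $e_w$ for a unit vector.

Two known facts are needed.

1. If a linear map $\pi$ has an integer matrix and $\pi(K)\subseteq M$, then $\pi(K^{(i)})\subseteq M^{(i)}$ for all $i$. This holds because $\pi^Tv$ is integer whenever $v$ is.
2. Let $K\subseteq\mathbb R^k$ be a polytope, and let $f$ and $h$ be integer. If $ft\le h$ is valid for $K_I$ and $ft\le h+\gamma$ is valid for $K$, where $\gamma\ge0$, then the former has rank at most $\varphi(k)\gamma+1$. Here $\varphi$ depends only on $k$ [5, Lemma 3].

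Section 2 proves that the weights 1, 2, 3 give rank at most 1 for integer capacities. Section 3 shows that no other set of integer weights with greatest common divisor 1 does, apart from subsets. Section 4 contains the main results. It bounds the worst rank of block inequalities from below for all weights, and from above for two weights or rationally independent weights. The connection with Littlewood's conjecture follows from these bounds.

## 2 The Case of Weights 1, 2, and 3

**Theorem 2.1** *A binary knapsack problem with weights in $\{1,2,3\}$ and integer capacity has rank at most 1.*

**Proof.** In this proof $a_i$ is the weight of item $i$. We show that every objective $c$ has the same maximum on $P'$ and on $P_I$. Let $x^*$ be an optimal vertex of $P$. We may assume that it has a fractional coordinate $j$. Then $ax^*=b$ and the other coordinates are binary.

Put $y_0=b-ax$. For $i\ne j$ let $y_i$ be whichever of $x_i$ and $1-x_i$ vanishes at $x^*$. The number $a_jx_j^*$ is 1 or 2. In the first case put $y_j=x_j$. In the second case $a_j=3$; put $y_j=1-x_j$ and negate the equation $y_0+ax=b$. In both cases this equation becomes

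$$\sum_{i=0}^n d_iy_i=1,\qquad d_i\in\{\pm1,\pm2,\pm3\},\quad |d_0|=1,\quad d_j=a_j\in\{2,3\}. \tag{2}$$

By linear programming duality, $cx^*-cx=\sum\kappa_iy_i$ with costs $\kappa_i\ge0$ and $\kappa_j=0$. The feasible binary points are the solutions of (2) with $y_0\in\mathbb Z_{\ge0}$ and all other $y_i$ binary. Let $\gamma$ be their least cost. We must show that the cost is at least $\gamma$ on $P'$.

Let $Y_d$ be the sum of the $y_i$ with $d_i=d$. Replacing the coefficients and the right-hand side of an equation like (2) by their least nonnegative residues modulo an integer gives a Gomory cut, of type $\ge$, valid on $P'$. This yields

$$2Y_1+2Y_{-2}+Y_{-1}+Y_2\ge2, \tag{3}$$
$$Y_1+Y_{-1}+Y_3+Y_{-3}\ge1, \tag{4}$$
$$Y_1+Y_{-1}+Y_{-2}+Y_{-3}\ge1, \tag{5}$$
$$Y_1+Y_{-1}+Y_{-2}+Y_2-y_i\ge1\qquad(i\ne0,\ d_i\in\{-1,2\}). \tag{6}$$

Indeed, (3) comes from the negative of (2) modulo 3, and (4) from (2) modulo 2. Inequality (5) is $\frac13(3)+\frac12(4)-\frac16(2)$. For (6), complement $y_i$ in (2) and reduce modulo 3. The result is

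$$Y_1+Y_{-2}+2(Y_{-1}+Y_2-y_i)+(1-y_i)\ge2.$$

Now add (3) and divide by 3.

*Case I: $a_j=2$.* Put $Z=Y_2-y_j$. Negating (2) and complementing $y_j$ gives another equation of type (2). Its inequality (5) reads $Y_1+Y_{-1}+Z+Y_3\ge1$. Together with (4), (5), and (6) for $i=j$, this gives

$$Y_1+Y_{-1}+\min\{Y_3,Y_{-2}\}+\min\{Y_{-3},Z\}\ge1.$$

Any choice of indices other than $j$ with coefficients $(1)$, $(-1)$, $(3,-2)$ or $(-3,2)$ is a solution, after adding $j$ if necessary. Each such choice costs at least $\gamma$, so the cost on $P'$ is at least $\gamma$.

*Case II: $a_j=3$.* Now the choices $(1)$, $(-2)$, $(-1,-1)$, $(-1,2)$ and $(2,2,-3)$ cost at least $\gamma$. The index 0 may be used twice. Let $\gamma'$ be the minimum of $\gamma$ and the costs of all choices $(2,2)$. Subtract $\gamma-\gamma'$ times the left-hand side of (5) from the cost, and call the new coefficients $\kappa_i'$. It suffices to show $\sum\kappa_i'y_i\ge\gamma'$ on $P'$.

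Let $B=\{i:d_i\in\{-1,2\}\}$. The new coefficients have these properties:

- all are nonnegative, and $\kappa_i'\ge\gamma'$ if $d_i\in\{1,-2\}$;
- $\kappa_i'+\kappa_l'\ge\gamma'$ for distinct $i,l\in B$, and also for $i=l=0$ if $0\in B$.

This is clear if $\gamma'=\gamma$. Otherwise some choice $(2,2)$ costs $\gamma'$. Then the choices $(2,2,-3)$ give $\kappa_i'\ge0$ for $d_i=-3$, and the choices $(-1,2)$ give $\kappa_i'\ge\gamma'/2$ for $d_i=-1$. The remaining assertions follow directly.

If $\kappa_i'\ge\gamma'/2$ throughout $B$, use $\gamma'/2$ times (3). Otherwise take $i\in B$ with $\kappa_i'<\gamma'/2$. Then $i\ne0$, and we use $\kappa_i'$ times (3) plus $\gamma'-2\kappa_i'$ times (6). Q.E.D.

## 3 Counterexamples for Other Weights

If a polytope extends far beyond its integer hull in an integer direction, then its rank is large; see [4] and [5, Lemma 5]. We adapt that argument to a direction which is integer in the space of $Q$ but fractional in the space of $P$. The additional step is to control cuts whose coefficients vary inside a block.

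**Lemma 3.1** *Let all blocks be nonempty. Let $ft\le h$ be valid for $Q_I$ and tight at the integer points $t^0,t^1\in Q$. For some $0<\theta<1$ put $\tau=\theta t^0+(1-\theta)t^1$ and*

$$\rho_w=\theta\min\{t_w^0,m_w-t_w^0\}+(1-\theta)\min\{t_w^1,m_w-t_w^1\}.$$

*Assume that $z\in\mathbb Z^k$ and $\ell>0$ satisfy*

$$fz>0,\qquad a(\tau+\ell z)\le b,\qquad \ell|z_w|\le\rho_w\quad(w=1,\dots,k).$$

*Then (1) has rank at least $\ell/2$. If $a$ and $b$ are rational and $\ell\ge1$, then $P$ has rank at least 2.*

**Proof.** Let $x(\sigma)$ have the value $(\tau_w+\sigma z_w)/m_w$ on $I_w$. Averaging over permutations within the blocks shows that $x(0)\in P_I$. Since $\rho_w\le\min\{\tau_w,m_w-\tau_w\}$, we have $x(\ell)\in P$. Every $x(\sigma)$ with $\sigma>0$ violates (1).

Consider $M$ integers with mean $\mu$. The sum of the $s$ largest is at least

$$s\mu+\min\{s,M-s\}\,\|\mu\|. \tag{7}$$

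Indeed, either all of these $s$ numbers are at least $\lceil\mu\rceil$, or all of the others are at most $\lfloor\mu\rfloor$.

Let $v\in\mathbb Z^n$ have mean $\mu_w$ on $I_w$, and put $\nu=\sum\mu_wz_w$. Then $vx(\sigma)=vx(0)+\sigma\nu$. Apply (7) to the best binary points with block sums $t^0$ and $t^1$, and average. This gives

$$\max_{x\in P_I}vx\ \ge\ vx(0)+\sum_w\rho_w\|\mu_w\|\ \ge\ vx(0)+\ell\|\nu\|. \tag{8}$$

Suppose that $x(\sigma)\in P^{(i)}$ and $2\le\sigma\le\ell$. If $\nu\ge1/2$, then $vx(\sigma-2)\le vx(\sigma)-1$. If $\nu<1/2$, then $(\sigma-2)\nu\le\ell\|\nu\|$, so $vx(\sigma-2)\le\max_{P_I}vx$ by (8). In both cases $x(\sigma-2)$ satisfies the cut of $P^{(i)}$ with normal $v$. Hence $x(\ell-2i)\in P^{(i)}$ for all $i<\ell/2$, which proves the first statement.

For rational data $P'$ is defined by finitely many cuts [13, Theorem 23.1]. If $P'=P_I$, one of them is tight at $x(0)$ and has $\nu>0$. By (8), $\nu$ is an integer. For $\ell\ge1$ we get $vx(\ell)\ge vx(0)+1$, so the right-hand side of this cut cannot be $vx(0)$. Q.E.D.

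**Theorem 3.1** *Let $p<q$ be coprime positive integers. The knapsack problem with $2q$ items of weight $p$, $p$ items of weight $q$, and capacity $p(q+\lfloor q/2\rfloor)$ has rank at least $(q-1)/8$. If $q\ge4$, its rank is at least 2.*

**Proof.** Put $s=\lfloor q/2\rfloor$ and use three blocks:

$$a=(p,p,q),\quad m=(2s,\,2q-2s,\,p),\quad t^0=(s,0,p),\quad t^1=(2s,\,q-s,\,0).$$

An integer point of $Q$ with $at=b$ has $t_3\in\{0,p\}$, so it satisfies $t_1+(s/p)t_3\le2s$. Adding a large multiple of $at\le b$ gives an inequality that is valid for $Q_I$ and tight at $t^0$ and $t^1$. Lemma 3.1 applies with

$$z=(1,-1,0),\qquad\theta=\frac{q-s}q,\qquad\ell=\rho_1=\rho_2=\frac{s(q-s)}q.$$

Here $\ell\ge(q-1)/4$, and $\ell\ge1$ if $q\ge4$. Q.E.D.

For $p=1$ there is a single heavy item, so the upper bound of [11] has the right order.

**Theorem 3.2** *Let $W$ be a finite set of positive integers with greatest common divisor 1. Consider all binary knapsack problems with weights taken from $W$ and integer capacity. All of them have rank at most 1 if and only if $W\subseteq\{1,2,3\}$. For each $R$, there are only finitely many $W$ for which all of them have rank at most $R$.*

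**Proof.** If the ranks are at most $R$, then by Theorem 3.1 every ratio of two weights has reduced numerator and denominator at most $8R+1$. This proves finiteness.

For $R=1$, every ratio greater than 1 must be $3/2$, 2 or 3. Hence $W\subseteq\{1,2,3\}$ or $W=\{2,3,6\}$. The last set is excluded by Lemma 3.1 with $a=(2,6)$, $m=(4,1)$, $b=11$ and the inequality $t_1+2t_2\le4$. Take $t^0=(4,0)$, $t^1=(2,1)$, $\theta=1/2$, $z=(1,0)$ and $\ell=1$. The converse is Theorem 2.1. Q.E.D.

## 4 A Special Class of Inequalities

The inequality used for Theorem 3.1 gives different coefficients to items of the same weight. The inequalities $x(S)+qx(T)\le h(s,q)$ analyzed in [11] have one coefficient per weight on their support. They are block inequalities of the problem restricted to $S\cup T$. This restriction does not change their rank, by Fact 1 applied to the projection and the inclusion. We therefore study block inequalities for general weights.

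Let $r(a)$ be the supremum of the ranks of all valid inequalities (1), over all $m$ and $b$. Call block $j$ a *filler* if

$$\sum_{w\ne j}a_wm_w\ \le\ b\ \le\ a_jm_j.$$

Let $r_j(a)\le r(a)$ be the same supremum over the problems in which $j$ is a filler. We compare these numbers with

$$\Lambda_j(a)=\sup_{z\in\mathbb Z^k,\ az\ne0}\ \frac{a_j}{|az|\prod_{w\ne j}\bar z_w},\qquad\Lambda(a)=\max_j\Lambda_j(a). \tag{9}$$

All four quantities are invariant under scaling of $a$, and they may be infinite. Taking $z=e_w$ shows that $\Lambda_j\ge a_j/a_w$ for every $w$. In particular $\Lambda_j\ge1$.

### 4.1 A lower bound of the Chvátal rank

**Theorem 4.1** *For all positive weights and every $j$,*

$$r(a)\ \ge\ r_j(a)\ \ge\ \frac14\left(\Big(\frac{\Lambda_j(a)}{k!}\Big)^{1/(k-1)}-1\right).$$

**Proof.** Take an integer vector $z$ with $az>0$, and let $\Phi$ be its quotient in (9). Put $L=\lfloor(\Phi/k!)^{1/(k-1)}\rfloor$. It suffices to show $r_j\ge L/4$, so assume $L\ge1$.

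Let $t_w^0=L\bar z_w$ for $w\ne j$. Choose an integer $t_j^0\ge L\bar z_j$ with $a_jt_j^0\ge\sum_{w\ne j}a_wt_w^0$. Put $m=2t^0$ and $b=at^0$. Then $j$ is a filler.

The polytope $Q_I$ is full-dimensional, as it contains $t^0$ and all $t^0-e_w$. It contains no point $t^0+\sigma z$ with $\sigma>0$. Hence some facet $ft\le h$ through $t^0$ has $fz>0$. This facet contains integer points $t^0+u^1,\dots,t^0+u^{k-1}$ with linearly independent $u^i$.

The integer matrix with columns $z,u^1,\dots,u^{k-1}$ is nonsingular. Replace its row $j$ by $(az,au^1,\dots,au^{k-1})$. The new determinant is at least $a_j$ in absolute value. We have $|u_w^i|\le L\bar z_w$ for $w\ne j$. If $|au^i|<L\,az$ held for all $i$, expanding the determinant would give

$$a_j<k!\,L^{k-1}(az)\prod_{w\ne j}\bar z_w=\frac{k!\,L^{k-1}a_j}{\Phi}\le a_j.$$

Thus the facet contains an integer point $t^1$ with $b-at^1\ge L\,az$. Apply Lemma 3.1 with $\theta=1/2$ and $\ell=L/2$. Its conditions hold because $\rho_w\ge t_w^0/2\ge\ell|z_w|$ and $b-a\tau\ge\ell\,az$. Q.E.D.

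### 4.2 An upper bound of the Chvátal rank

The converse needs a covering statement. Its proof is a standard use of Minkowski's second theorem.

**Lemma 4.1** *Let $D\ge1$, and let $s_0$ and $s_w$ $(w\ne j)$ be positive numbers with $s_0\prod_{w\ne j}s_w\ge k^kD^{k-1}a_j$. Assume that*

$$|az|\prod_{w\ne j}\bar z_w\ge a_j/D$$

*for every nonzero integer $z$ with $|z_w|\le s_w$ for all $w\ne j$. Then for every real $\xi$ there is $u\in\mathbb Z^k$ with $|au-\xi|\le s_0$ and $|u_w|\le s_w$ for all $w\ne j$.*

**Proof.** Put $\eta=1/(kD)$, $J=\{w\ne j:\eta s_w\ge1\}$ and $H=a_j/(D\prod_{w\in J}\eta s_w)$. The body

$$K=\{u\in\mathbb R^{J\cup\{j\}}:|au|\le H,\ |u_w|\le\eta s_w\ (w\in J)\}$$

has dimension $d=|J|+1$ and volume $2^d/D$. By assumption its interior contains no nonzero integer point, so its successive minima are at least 1. By Minkowski's second theorem their product is at most $D$. Hence $DK$ contains $d$ independent integer vectors.

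Express $(\xi/a_j)e_j$ in these vectors and round the coefficients. This gives an integer point $u\in(\xi/a_j)e_j+\eta^{-1}K$. Finally,

$$\frac H\eta\le\frac{ka_j}{\prod_{w\ne j}\eta s_w}\le s_0.$$

Q.E.D.

**Theorem 4.2** *Assume that $k=2$ or that the weights are linearly independent over $\mathbb Q$. Then*

$$r(a)\le C_k\Lambda(a)^{k-1}\qquad\text{and}\qquad r_j(a)\le C_k\Lambda_j(a)^{k-1},$$

*where $C_k$ depends only on $k$.*

**Proof.** We prove both statements together and call them the general case and the filler case. Assume that the right-hand side is finite.

One iteration sets all variables with weight above $b$ to zero. Delete their blocks and the empty blocks. This does not increase the quantities (9). If the filler is deleted, or if at most one block remains, then one more iteration suffices. Thus we may assume that $Q_I$ is full-dimensional.

Let $ft\le h$ be a facet of $Q_I$ other than a nonnegativity constraint, with $f$ a primitive integer vector. Then $f\ge0$. Put $\gamma=\max_Qft-h$. By Fact 2, and Fact 1 for the map $x\mapsto(x(I_w))_w$, it suffices to prove the stated bounds for $\gamma$. Assume $\gamma\ge1$.

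*Step 1. A simplex above the facet.* By duality there are an optimal point $t^*\in Q$ with $at^*=b$ and a decomposition $f=\lambda a+g$ with $\lambda\ge0$, such that $t_w^*=m_w$ if $g_w>0$ and $t_w^*=0$ if $g_w<0$. For $0\le t\le m$,

$$c(t):=ft^*-ft=\lambda(b-at)+\sum_w|g_w|\,|t_w-t_w^*|. \tag{10}$$

In the filler case take $\lambda=f_j/a_j$, choose $t_w^*\in\{0,m_w\}$ for $w\ne j$ according to the sign of $g_w$, and fill the remaining capacity from block $j$. Then $g_j=0$, and (10) needs no restriction on $t_j$. In both cases every integer point of $Q$ has $c(t)\ge\gamma$.

Take affinely independent integer points $t^1,\dots,t^k$ on the facet. Define the positive numbers

$$N_0=\max_i(b-at^i),\qquad N_w=\max_i|t_w^i-t_w^*|\quad(w=1,\dots,k).$$

Since $c(t^i)=\gamma$, we have $\lambda N_0\le\gamma$ and $|g_w|N_w\le\gamma$. As $f$ is primitive, the determinant of the vectors $t^i-t^*$ is a nonzero integer multiple of $\gamma$. Expand it directly, and also after the row replacement used in Theorem 4.1. For any $j$ we obtain

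$$\gamma\le k!\prod_{w}N_w,\qquad\gamma\le\frac{k!\,N_0}{a_j}\prod_{w\ne j}N_w. \tag{11}$$

Put $\theta=1/(4k)$ and $\varepsilon=\theta/(3k)$. In the general case choose $j$ to maximize $a_jN_j$, and let $a_{\max}$ be the largest weight. If $a_jN_j<a_{\max}/\varepsilon^2$, then the first bound in (11) gives

$$\gamma\le k!\,\varepsilon^{-2k}\prod_w\frac{a_{\max}}{a_w}\le k!\,\varepsilon^{-2k}\Lambda^{k-1}.$$

So in the general case we may assume

$$a_jN_j\ge a_{\max}/\varepsilon^2. \tag{12}$$

*Step 2. No nonzero integer $z$ with $az=0$ has $|z_w|\le\varepsilon N_w$ for all $w\ne j$.* This is trivial for independent weights. Otherwise $k=2$, and we scale $a_1,a_2$ to coprime integers. Let $w$ be the index other than $j$. It suffices to show $N_w\le2a_j$.

Suppose that $|t_w^i-t_w^*|>2a_j$. Both entries of $f$ are positive, since a unit vector $f$ has $\gamma<1$. Also $t^i\ne m$, since $Q\ne Q_I$. No further item fits at $t^i$, so $b-at^i<a_{\max}\le a_1a_2$. It follows that $|t_j^i-t_j^*|>a_w$, and that the two coordinates of $t^i-t^*$ have opposite signs.

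Move $t^i$ towards $t^*$ by $a_j$ units in coordinate $w$ and by $a_w$ units in coordinate $j$. The new point is an integer point of $Q$ with the same slack. As (10) cannot decrease, $g=0$ and $f=a$. Then $t^1-t^2$ is a nonzero multiple of $(a_2,-a_1)$. So the box $0\le t\le m$ contains an integer rectangle with sides $a_2,a_1$ and a diagonal on the line $at=h$. By coprimality this rectangle contains an integer point with $at=h+1\le b$. This contradicts the validity of $at\le h$.

*Step 3. Construction of a better integer point.* By (11) it remains to show

$$\varepsilon^kN_0\prod_{w\ne j}N_w<k^k\Lambda_j^{k-1}a_j.$$

Suppose the contrary. By Step 2, Lemma 4.1 applies with $D=\Lambda_j$, $s_0=\varepsilon N_0$ and $s_w=\varepsilon N_w$.

The point $\hat t=t^*+\theta\sum_i(t^i-t^*)$ is a convex combination of $t^*,t^1,\dots,t^k$ with all coefficients at least $\theta$. Therefore

$$c(\hat t)=\gamma/4,\qquad b-a\hat t\ge\theta N_0,\qquad\theta N_w\le\hat t_w\le m_w-\theta N_w. \tag{13}$$

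Call $w\ne j$ *thin* if $\varepsilon N_w<1$. Put $y_w=\lfloor t_w^*\rfloor$ for thin $w$, and $y_w=\lfloor\hat t_w\rfloor$ otherwise. Take $u$ from Lemma 4.1 for $\xi=a(\hat t-y)$, and put $t=y+u$. This integer point has the following properties:

- $|a(t-\hat t)|\le\varepsilon N_0$, so $at\le b$.
- If $w\ne j$ is not thin, then $|t_w-\hat t_w|\le2\varepsilon N_w$, so $0\le t_w\le m_w$.
- If $w$ is thin, then $u_w=0$. So $0\le t_w\le m_w$ and $|t_w-\hat t_w|\le1+N_w\le2/\varepsilon$. The term of $w$ in (10) vanishes, because $t_w^*$ is integer or $g_w=0$.

In the general case, (12) and the choice of $j$ give $a_w|t_w-\hat t_w|\le2\varepsilon a_jN_j$ for every $w\ne j$. Moreover $N_0\le ka_jN_j$. Hence $|t_j-\hat t_j|\le3k\varepsilon N_j=\theta N_j$, and $t\in Q$ by (13).

In both cases, each of the $k+1$ terms of (10) grows by at most $\theta\gamma$ from $\hat t$ to $t$. Thus

$$c(t)\le\gamma/4+(k+1)\theta\gamma<\gamma.$$

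In the filler case $t_j\le m_j$ follows from $at\le b$. If $t_j<0$, replace it by 0. The point then lies in $Q$, and $ft$ does not decrease. In both cases we have found an integer point of $Q$ with $ft>h$, a contradiction. Q.E.D.

The exponents in Theorems 4.1 and 4.2 agree for $k=2$. For larger $k$ the theorems decide finiteness for independent weights, but they do not give the exact order.

### 4.3 The case $k=2$

Let $\alpha=a_2/a_1\ge1$ have the continued fraction $[c_0;c_1,c_2,\dots]$, in its shorter form if $\alpha$ is rational. Put $A=\sup_{i\ge0}c_i$.

Apart from terms that are at most 1, the quotients in (9) are the numbers $1/(y|y\omega-x|)$, where $\omega\in\{\alpha,1/\alpha\}$, $x$ and $y\ge1$ are integers, and $x/y\ne\omega$. For a convergent $x/y$ of $\omega$ followed by the partial quotient $c$, this number lies between $c$ and $c+2$. For any other reduced fraction it is at most 2, by Legendre's theorem. Reducing a fraction only increases it. Thus $A\le\Lambda(a)\le A+2$, and Theorems 4.1 and 4.2 give the following result.

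**Theorem 4.3** *There is an absolute constant $C$ such that any two positive weights satisfy*

$$\frac{A-2}8\ \le\ r(a_1,a_2)\ \le\ CA.$$

*In particular, for an irrational ratio, $r(a_1,a_2)$ is finite exactly when the ratio is badly approximable.*

The parameter $p$ of [11] is the only partial quotient of $p/1$. Consecutive Fibonacci numbers are the opposite extreme. For them all block inequalities have rank bounded by one absolute constant. Nevertheless, by Theorem 3.1, the whole integer hull can need a number of iterations linear in the number of items.

### 4.4 The case $k>2$

Call a pair of real numbers $(\alpha,\beta)$ *exceptional* if

$$\inf_{q\in\mathbb Z,\ q\ge1}q\,\|q\alpha\|\,\|q\beta\|>0.$$

Littlewood's conjecture, which is open, states that no pair is exceptional. By the transference theorem [9, Corollary 1], one direction of which is due to [2], a pair is exceptional if and only if

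$$\inf_{(x,y)\in\mathbb Z^2\setminus\{0\}}\bar x\,\bar y\,\|x\alpha+y\beta\|>0.$$

For positive $\alpha,\beta$ this says precisely that

$$1,\alpha,\beta\ \text{are independent over }\mathbb Q\quad\text{and}\quad\Lambda_1(1,\alpha,\beta)<\infty. \tag{14}$$

Adding integers to $\alpha$ and $\beta$ does not affect whether the pair is exceptional. Hence Theorems 4.1 and 4.2 imply the next statement.

**Theorem 4.4** *Let $1,\alpha,\beta$ be positive and linearly independent over $\mathbb Q$. Then $r_1(1,\alpha,\beta)$ is finite if and only if $(\alpha,\beta)$ is exceptional. Consequently, Littlewood's conjecture is equivalent to the assertion that $r_1(1,\alpha,\beta)=\infty$ for all such weights.*

Exceptional pairs form a set of Hausdorff dimension zero [8], and no pair from one real cubic field is exceptional [2]. So for independent weights, $r(1,\alpha,\beta)=r_1(1,\alpha,\beta)=\infty$ holds unconditionally outside a set of dimension zero. An explicit example is $(1,\sqrt[3]2,\sqrt[3]4)$.

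Dependent weights, and integer weights in particular, require one more construction.

**Lemma 4.2** *Let $k=3$, let $az=0$ for a nonzero integer vector $z$, and let $L>4r(a)$ be an integer. Then $\{au:u\in\mathbb Z^3\}$ has a least positive element. It is attained by a vector $u$ with $|u_w|\le L|z_w|$ whenever $z_w\ne0$.*

**Proof.** For an integer vector $N$ with $N_i\ge L\bar z_i$ for all $i$, let $\delta(N)$ be the least positive value of $au$ over integer vectors with $|u_i|\le N_i$. We claim that $\delta(N+e_w)=\delta(N)$ if $z_w\ne0$.

Otherwise the larger box contains $u^*$ with $0<au^*<\delta(N)$ and $|u_w^*|=N_w+1$. Let $s$ be the sign of $u_w^*$, and choose the sign of $z$ so that $sz_w<0$. Put

$$U=\{u\in\mathbb Z^3:\ su_w\ge0,\ \ |u_i|\le N_i\ (i\ne w),\ \ au\le au^*\}.$$

The elements of $U$ with $au>0$ form a finite nonempty set, and all of them have $su_w>N_w$. Let $u^1$ maximize $au/(su_w)$ on this set, with maximum $\kappa>0$. For $f=a-\kappa se_w$ we have $fu\le0$ on $U$, $fu^1=0$, and $fz>0$.

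For $i\ne w$ put $m_i=2N_i$ and $t_i^0=N_i$. Put $m_w=2|u_w^1|$, with $t_w^0=0$ if $s=1$ and $t_w^0=m_w$ if $s=-1$. Let $b=at^0+au^*$ and $t^1=t^0+u^1$. The integer points of $Q$ lie in $t^0+U$, so $ft\le ft^0$ is valid for $Q_I$. It is tight at $t^0,t^1\in Q$.

In each coordinate one of $t^0,t^1$ is at the middle of its range. So $\theta=1/2$ gives $\rho_i\ge N_i/2$ for all $i$. Since $az=0$, Lemma 3.1 applies with $\ell=L/2$. It gives $r(a)\ge L/4$, a contradiction. The claim follows.

By the claim, for every integer $u'$ with $au'>0$ there is an integer $u$ with $0<au\le au'$ and $|u_w|\le L|z_w|$ on the support of $z$. This support has at least two elements. Hence only finitely many such $u$ satisfy $0<au\le a_1$, and one of them gives the least positive value. Q.E.D.

Thus three dependent weights with finite $r(a)$ generate a discrete group, so they are proportional to integers. Conversely, for a fixed rational constraint matrix the Chvátal rank is bounded independently of the right-hand side [13, Theorem 23.4]. Applied to $Q$, this and Fact 1 show that $r(a)$ is finite for integer weights. Together with (14) and Theorems 4.1 and 4.2 we obtain a complete criterion.

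**Theorem 4.5** *Three positive weights have finite $r(a)$ if and only if they are proportional to integers, or all three pairs*

$$\Big(\frac{a_2}{a_1},\frac{a_3}{a_1}\Big),\qquad\Big(\frac{a_1}{a_2},\frac{a_3}{a_2}\Big),\qquad\Big(\frac{a_1}{a_3},\frac{a_2}{a_3}\Big)$$

*are exceptional.*

Finally, an analogue of the Fibonacci family with three or more integer weights would disprove Littlewood's conjecture.

**Theorem 4.6** *Assume Littlewood's conjecture. For each $k\ge3$ and each $R$, only finitely many positive integer vectors $a\in\mathbb Z^k$ with greatest common divisor 1 satisfy $r(a)\le R$.*

**Proof.** Deleting weights does not increase $r$, and $a$ is determined by its ratios. So it suffices to treat $k=3$.

Suppose that $a^{(1)},a^{(2)},\dots$ are distinct such vectors. By Theorem 4.1 there is $D$ with $\Lambda(a^{(i)})\le D$ for all $i$. The entries of $\hat a^{(i)}=a^{(i)}/a_1^{(i)}$ then lie in $[1/D,D]$, and hence $a_1^{(i)}\to\infty$. Pass to a subsequence on which $\hat a^{(i)}$ converges, say to $\hat a$. For every integer vector $z$,

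$$\hat a^{(i)}z=0\qquad\text{or}\qquad|\hat a^{(i)}z|\ge\frac1{D\,\bar z_2\bar z_3}. \tag{15}$$

If the entries of $\hat a$ are independent over $\mathbb Q$, then (15) gives $\Lambda_1(\hat a)\le D$. By (14) this contradicts the conjecture.

Otherwise $\hat az=0$ for some nonzero integer $z$. By (15), $a^{(i)}z=0$ for all large $i$. Lemma 4.2 gives integer vectors $u^{(i)}$ with $a^{(i)}u^{(i)}=1$ and with at least two coordinates bounded independently of $i$. The third coordinate is bounded too, because the ratios of the weights are bounded. But $\hat a^{(i)}u^{(i)}=1/a_1^{(i)}$ is positive and tends to zero, contrary to (15). Q.E.D.
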